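# Ski Rental with Refreshed Soft Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

A soft prediction tells a skier the probability that the season will end by the break-even day. We let this probability be updated during the season, and compare the skier with the Bayes-optimal rule that knows all of the predictor's data and how that data will evolve. On the seasons of Kodialam's model, updating lowers the best deterministic ratio from $2$ to exactly $3/2$, and the best randomized ratio from $e/(e-1)$ to between $1.259$ and $1.273$. If the first prediction is $\alpha\le 1/2$, the best randomized ratio is exactly $e/(e-\alpha)$. We also find the sharp constant in the additive regret over all thresholds, bound the effect of prediction errors, and obtain ratio $3/2$ for arbitrary seasons.

## 1 Introduction

An online decision is made over a period of time, and the data behind a forecast keeps arriving during that period. A model that was consulted on the first day can be consulted again on the second, and it may give a different answer.

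With a full probabilistic description of the data, the best use of these answers is an optimal stopping problem. The user of a black-box predictor has no such description. The user sees today's probability, and cannot tell whether tomorrow's will be much more informative or exactly the same.

We study the cost of this ignorance in the *Ski Rental Problem*, where skis can be rented at unit rate or bought for $B$, and the length of the season is unknown. Our question is how close a skier who only watches one changing probability can come to a skier who knows everything behind it.

### 1.1 Prior Work & Our Contribution

Without predictions, the optimal deterministic and randomized ratios are $2$ and $e/(e-1)$ [2,3]. Purohit, Svitkina and Kumar [4] added a point prediction. Kodialam [1] replaced it by the probability $\alpha$ of at most $B$ ski days. Later work treats calibrated probabilities [5] and probabilistic intervals [6]. Other work uses samples or a whole predicted distribution, and competes with the best policy for the true distribution [7,8,9]. All of these strategies fix their plan on day zero. Against our benchmark no such strategy beats $e/(e-1)$, even if it is given the exact distribution (Section 1.3).

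Some works do use information that arrives later. Kesselheim et al. [10] follow the posterior probability that the offline optimum buys, and recover $e/(e-1)$ for a known prior. Cardas, Perotin and Simon [11] give the skier one signal with a known law. Drygala, Nagarajan and Svensson [12] delay a prediction because it is costly. Technically, the closest result is that of Chawla et al. [13], who obtain $e/(e-1)$ when the price of skis decreases over time. Our problem becomes one with a martingale price and a deadline.

With the threshold and the seasons of [1], we obtain the following worst-case values against the informed skier.

| | First prediction only | Refreshed predictions |
|---|---|---|
| Deterministic ratio | $2$ | $3/2$ |
| Randomized ratio | $e/(e-1)\approx1.582$ | between $1.259$ and $1.273$ |
| Additive regret | $B/e\approx 0.368B$ | between $0.205B$ and $0.215B$ |

Section 2 gives a strategy with ratio $e/(e-\alpha)$, and an optimal deterministic strategy. Section 2.1 gives regret $\kappa D$ for any threshold $D$, where $\kappa\approx0.214$ is defined by an exponential integral. Section 2.2 shows that $\kappa$ is the best such constant, and that $e/(e-\alpha)$ is optimal for $\alpha\le D/(2B)$. Sections 2.3 and 2.4 treat prediction errors and arbitrary seasons. We do not close the two small gaps in the table.

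### 1.2 The Ski Rental Problem

We choose units so that $B=1$, and write $\wedge$ for the minimum. Buying at time $x$ in a season of length $y$ costs
$$C(x,y)=x\wedge y+\mathbf 1\{x<y\}.$$
Fix a threshold $D>0$; the case of [1] is $D=1$. A season is *short* if $y\le D$ and *long* otherwise. Let $\chi=\mathbf 1\{y\le D\}$.

The adversary chooses an *environment*. This is a finite probability space, a right-continuous filtration $(\mathcal F_t)$ with $\mathcal F_0$ trivial, and a stopping time $y\in(0,\infty]$. The filtration represents the predictor's data. It changes at finitely many *update times*, among which we count $0$, $D$ and the finite values of $y$. None of our bounds depends on the size of the environment.

The refreshed prediction is the martingale
$$\alpha_t=\Pr(y\le D\mid\mathcal F_t),\qquad \alpha=\alpha_0 .$$
The skier sees only the predictions so far, and whether the season is still running. For a stopping time $x$ and an event $E\in\mathcal F_x$,
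$$\mathbb E[\alpha_x\mathbf 1_E]=\mathbb E[\chi\mathbf 1_E].\tag{1}$$

### 1.3 The Competitive Ratio

The *informed skier* knows the environment and observes $\mathcal F_t$. This skier pays
$$V=\inf_\sigma \mathbb E\,C(\sigma,y),$$
where $\sigma$ ranges over stopping times. Let $\mathrm{ALG}$ be our skier's expected cost. The *ratio* and the *regret* of a strategy are the suprema over environments of $\mathrm{ALG}/V$ and $\mathrm{ALG}-V$. This measure follows [7,8,9], and differs from the expected ratio to the omniscient optimum used in [1,5].

To see why we change the benchmark, take $D=1$. Let $y$ be exponential with mean $1$, rounded up to a fine grid, with values above $1$ replaced by $\infty$. Every fixed purchase time costs at least $1$, while the omniscient cost tends to $1-1/e$. So if there is no further data, even the informed skier loses a factor $e/(e-1)$ to omniscience.

Now let the data reveal $y$ just after time $0$. Then $V$ tends to $1-1/e$, so any plan made at time $0$ has ratio at least $e/(e-1)$ and regret at least $1/e$. A deterministic plan $x$ based on $\alpha=1/2$ has ratio at least $2$: reveal $y$ in the same way, and end the short season just after $x$ if $x<1$, and almost at once otherwise. The classical strategies attain these two ratios, and the purchase distribution function $e^{t-1}$ attains this regret. This gives the first column of the table.

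### 1.4 Reducing the Adversary's Strategy Space

We call an environment *reduced* if every long season is infinite, as in [1]. There the reduction follows from dominance. For our benchmark it is an assumption, which we make until Section 2.4. Equivalently, we may allow all seasons and require both skiers to buy by time $D$, since they then pay the same on any long season as on an infinite one.

In a reduced environment we may take $\sigma\le D$. We may also move $\sigma$ back to the latest update time without raising its cost. If a stopping time $x$ is at most $D$ on long seasons, then $C(x,y)=(1-\chi)+x\wedge y+\chi\mathbf 1\{x<y\}$. By (1),
$$\mathbb E\,C(x,y)=1-\alpha+\mathbb E\big[x\wedge y+\alpha_x\mathbf 1\{x<y\}\big].\tag{2}$$
We call the quantity in brackets the *avoidable cost*. In it, the prediction plays the role of the price of skis.

## 2 Finding the Optimal Strategy with Refreshed Information

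Equation (2) suggests running the classical strategy on a clock of speed $1/\alpha_t$. The lower bound on $V$ that results is in the spirit of multiplicative duality for optimal stopping [14].

For $\xi\in[0,1]$, let $x_\xi$ be the first time $t$ at which $\alpha_t=0$ or $\int_0^t du/\alpha_u\ge\xi$. Then $x_\xi=\int_0^\xi\alpha_{x_\eta}\,d\eta\le1$. On long seasons $x_\xi\le D$, because $\alpha_D=0$.

For a stopping time $\nu$, let $\Theta(\nu)=\int_0^1\mathbf 1\{x_\eta<\nu\}\,d\eta$. By (1),
$$\mathbb E[x_\xi\wedge\nu]=\int_0^\xi\mathbb E\big[\alpha_{x_\eta}\mathbf 1\{x_\eta<\nu\}\big]d\eta=\mathbb E\big[\chi\,(\xi\wedge\Theta(\nu))\big].\tag{3}$$
Write $\Theta=\Theta(y)$ and $M=\mathbb E[\chi\Theta]$. Note that $M\le\alpha$.

We first bound the informed skier. Every $\sigma$ satisfies
$$C(\sigma,y)\ge(1-\chi)+x_1\wedge\sigma\wedge y+\chi\mathbf 1\{\sigma<y\}.$$
On long seasons this uses only $y\ge2\ge1+x_1$. We apply (3) with $\nu=\sigma\wedge y$. Since $\Theta(\sigma\wedge y)+\mathbf 1\{\sigma<y\}\ge\Theta$, we get
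$$V\ge1-\alpha+M.\tag{4}$$

The *clock strategy* buys at $x_\xi$, where $\xi$ has distribution function $F(\eta)=(e^\eta-\alpha)/(e-\alpha)$ on $[0,1]$. The only atom of $F$ is at $0$, and $x_0<y$. So the strategy buys before $y$ with probability $F(\Theta)$. By (3),
$$\begin{aligned}\mathrm{ALG}&=1-\alpha+\mathbb E\Big[\chi\Big(\int_0^\Theta(1-F)+F(\Theta)\Big)\Big]\\&=1-\alpha+\frac{eM+\alpha(1-\alpha)}{e-\alpha}=\frac{e}{e-\alpha}(1-\alpha+M).\end{aligned}\tag{5}$$
Comparing (4) and (5) gives our first result.

**Theorem 1.** *The clock strategy satisfies $\mathrm{ALG}\le\frac{e}{e-\alpha}V$ in every reduced environment. If $D\ge2$, it does so in every environment.*

We turn to deterministic strategies. By (3), buying at $x_1$ costs at most $1-\alpha+2M$. By (4) and $M\le\alpha$, this is at most $(1+\alpha)V$.

When $\alpha>h:=D/2$, a different rule is better. Buy at the first time $\tau$ with
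$$\alpha_\tau\le\min\Big\{\frac{h(1+\tau)}{1+h},\;D-\tau\Big\}.$$
The avoidable cost of this rule never exceeds $D$. We claim that its expected cost given $\mathcal F_h$ is at most $1+h$. This is clear if $\tau\wedge y\le h$. Otherwise $\alpha_h>h$, and the conditional form of (2) bounds the cost by $1-\alpha_h+D<1+h$.

Now fix $\sigma\le D$ and condition on $\mathcal F_{\sigma\wedge\tau\wedge y}$. There are three cases.

- If $y\le\sigma\wedge\tau$, both skiers pay $y$.
- If $\tau\le\sigma$ and $\tau<y$, our skier pays $1+\tau$. The informed skier expects to pay at least $\tau+1-\alpha_\tau\ge(1+\tau)/(1+h)$.
- If $\sigma<\tau\wedge y$, the informed skier pays $1+\sigma$. For $\sigma<h$, our skier expects to pay at most $1+h$ by the claim. For $\sigma\ge h$, our skier pays at most $1+2h\le(1+h)(1+\sigma)$.

The ratio is at most $1+h$ in each case. Choosing between the two rules according to $\alpha$ proves the following.

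**Theorem 2.** *A deterministic strategy satisfies $\mathrm{ALG}\le(1+\min\{\alpha,D/2\})\,V$ in every reduced environment.*

### 2.1 Analysis of a Strategy with a Reserve

The clock strategy keeps buying even when the price $\alpha_t$ exceeds the remaining rent $D-t$. Our next strategy pauses at such times. A paused skier must be able to catch up if the price later falls, so the strategy holds part of its regret allowance in reserve.

For $0<z\le2$, define
$$g(z)=\int_{z\wedge1}^1\frac{e^{v-2}}{v}\,dv,\qquad w(z)=e^{z-2}-g(z).$$
The function $w$ increases to $w(2)=1$ and has a single root $z_0$. The series $\int_z^1 e^v\,dv/v=-\ln z+\sum_{k\ge1}(1-z^k)/(k\cdot k!)$ gives $0.458<z_0<0.459$. Set
$$\kappa=g(z_0)=e^{z_0-2},\qquad 0.2139<\kappa<0.2142 .$$

The *reserve strategy* keeps a nondecreasing state $z_t\in[z_0,2]$, with $z_{0-}=z_0$. It draws $\xi$ uniformly from $[0,1]$ and buys as soon as $w(z_t)\ge\xi$. Write $a=\alpha_t$ and $s=D-t$, and put
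$$\mu=\begin{cases}\big(a(1+z)-s\big)/z,& z<1,\\ a,& z\ge1.\end{cases}$$
The state follows three rules.

1. If $a=0$, it jumps to $2$.
2. If $a>0$ and $\mu<0$, it jumps to $\min\{1,\,s/a-1\}$.
3. It then moves according to $dt=\mu\,dz$ while $a<s$ and $z<2$, and pauses otherwise.

The motion is explicit while $a$ is constant. Start from $(s,a,z)$, and let $U(v)$ be the value of $s-a$ when the state reaches $v$. Then $U(z)=s-a$, and
$$U(v)=v\Big(\frac{s-a}{z}-a\ln\frac vz\Big)\quad(z\le v\le1),\qquad U'(v)=-a\quad(v>1).\tag{6}$$
We use (6) to define $U$ on all of $[z,2]$. Once $U$ is negative it stays negative. Below $1$, $\mu=a-U(v)/v$ is strictly increasing in $v$. So the motion is well defined even when it starts at $\mu=0$, and jumps occur only at update times.

**The cost so far.** Let $J(s,a,z)=a\,w(z)+s\,g(z)$. Differentiating gives $\partial_zJ=(w+g)\mu$. With $a$ fixed, it follows that $dJ=w\,dt$ during motion, that $dJ=-g\,dt$ during a pause, and that jumps do not increase $J$.

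Let $A_t$ be the avoidable cost incurred strictly before $t$, averaged over $\xi$. Thus $dA=a\,dw+(1-w)\,dt$. Hence $d(A+sg)\le dt$, with equality during motion. A change in $a$ does not itself affect $A+sg$. Therefore
$$A_t+(D-t)\,g(z_{t-})\le t+\kappa D\qquad(t\le y\wedge D).\tag{7}$$
The second term on the left is the reserve.

**The cost still to come.** Let $H(s,a,z)\ge0$ be the further avoidable cost from state $z$, if the season runs and the prediction stays at $a$ for the remaining time $s$. A purchase made in state $v$ saves $U(v)$ compared with waiting until $D$. So, when $\mu\ge0$,
$$H(s,a,z)=(1-w(z))\,s-\int_z^2U(v)^+\,dw(v).\tag{8}$$

**Lemma.** *$H(s,a,z)$ is concave in $a\ge0$, and $H(s,a,z)\le a+s\,g(z)$.*

*Proof.* We may assume $s>0$. Each $U(v)$ is affine in $a$, so the right side of (8) is concave in $a$.

Suppose that $z\ge1$. Then (8) holds for all $a$. For $a\le s/2$ we have $U\ge0$, and so
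$$H=\int_z^2a(1+v-z)e^{v-2}\,dv=a(2-z).$$
Concavity gives $H\le a(2-z)\le a$ for all $a$.

Now suppose that $z<1$. Let $a^*=s/(1+z)$ be the price at which $\mu=0$. At $a=a^*$, (6) gives $U(1)=a^*(1+\ln z)$, which is positive because $z_0>1/e$. Hence the motion
$$\text{lasts for time } a^*z \text{ and ends at } v^*=2+\ln z\in(1,2),\ \text{ where } w(v^*)=z.\tag{9}$$
Since $d(A+sg)=dt$ during motion, the motion costs $a^*z+sg(z)$. The pause that follows costs $(1-z)a^*$. Thus $H(s,a^*,z)=a^*+sg(z)$.

For $a\ge a^*$, formula (8) applies. Put $N(v)=-\partial_aU(v)$. By (6), $N(z)=1$ and $N(v^*)=1+1/z$. Also $N'=N/v+1$ below $1$, and $N'=1$ above $1$. In both ranges $N\,dw=d\big[(N-1)e^{v-2}\big]$. The derivative of (8) at $a^*$ is therefore
$$\int_z^{v^*}N\,dw=\frac1z\,e^{v^*-2}=1.$$
So this concave piece lies below the line $a+sg(z)$ and touches it at $a^*$.

For $0<a\le a^*$, the state jumps to the minimizer $v$ of $J(s,a,\cdot)$ on $[z,1]$. Either $v<1$ and $a=s/(1+v)$, or $v=1$ and $a\le s/2$. In both cases we have shown that $H(s,a,v)=a+sg(v)$. Adding the cost of the jump gives
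$$H(s,a,z)=a-a\,w(z)+\min_{z\le v\le1}J(s,a,v),$$
which also holds at $a=0$. This piece is a minimum of affine functions, so it is concave. Taking $v=z$ shows that it lies below the same line, which it touches at $a^*$. The two pieces therefore join into a concave function. ∎

**Combining the bounds.** Let $\Psi_t=A_t+H(D-t,\alpha_t,z_{t-})$, stopped at $y\wedge D$. It is constant between updates, by the definition of $H$. At an update, $A_t$ and $z_{t-}$ are already determined, while $\alpha_t$ takes a martingale step. By the Lemma and Jensen's inequality, $\Psi$ is a supermartingale.

Let $A=A_{y\wedge D}$ be the total avoidable cost. Let $\ell=0$ on long seasons, and on short seasons let
$$\ell=\min\{H(D-y,1,z_{y-}),\ (D-y)\,g(z_{y-})\}\ge0.$$
The final value of $\Psi$ is at least $A+\ell$.

Fix $\sigma\le D$ with values among the update times. On $\{\sigma\ge y\}$, (7) gives $A+\ell\le y+\kappa D$. On $\{\sigma<y\}$, optional stopping, the Lemma and (7) give
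$$\mathbb E[A+\ell\mid\mathcal F_\sigma]\le\Psi_\sigma\le\sigma+\alpha_\sigma+\kappa D.$$
By (2), we conclude that
$$\mathrm{ALG}+\mathbb E\,\ell\le V+\kappa D.\tag{10}$$

When $D=1$, the spare term $\ell$ turns (10) into a ratio. Here $H(1-y,1,z)=(1-w(z))(1-y)$. Both $1-w$ and $g=e^{z-2}-w$ are at least $(\kappa-w)^+$. So on short seasons
$$\ell\ge(1-y)\,(\kappa-w(z_{y-}))^+.$$
A draw $\xi$ that leads to a purchase costs at least $1$. A draw that does not costs $y$, and this requires a short season with $\xi\ge w(z_{y-})$. The cost integrated over $\xi\in[0,\kappa]$ is therefore at least $\kappa-\ell$. Subtracting this from (10), the expected cost integrated over $\xi\in[\kappa,1]$ is at most $V$.

**Theorem 3.** *On reduced environments, the reserve strategy has regret at most $\kappa D$. For $D=1$, drawing $\xi$ uniformly from $[\kappa,1]$ instead gives ratio at most $1/(1-\kappa)<1.273$.*

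### 2.2 The Adversary's Strategy

Our lower bounds use reduced environments in which the predictor observes only whether the season has ended.

**A prediction that stays put.** Fix $0<\alpha<D$ with $\alpha\le1$. For $T\in(0,D]$, let $y=T$ with probability $\alpha$, and $y=\infty$ otherwise. Then $V\le1-\alpha+T\wedge\alpha$.

The prediction equals $\alpha$ until $T$, so it does not reveal $T$ in advance. Let $x$ be the time at which the skier buys if the prediction has not changed. The skier pays $1+x$ if $x<T$, and at least $1-\alpha+T$ in expectation otherwise.

Put $b=\min\{\alpha,D-\alpha\}$. Draw $T$ from the exponential law with mean $\alpha$, replacing values above $b$ by $D$. Every $x\le b$ has average cost at least
$$1-\alpha+\mathbb E[T\wedge x]+\alpha\Pr(T>x)=1.$$
A later $x$ does no better than $b$, because $\min\{x+\alpha,D\}\ge b+\alpha$. The average of $V$ is at most $1-\alpha+\mathbb E[T\wedge\alpha]=1-be^{-b/\alpha}$. Hence every randomized strategy has
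$$\text{regret}\ \ge be^{-b/\alpha},\qquad\text{ratio}\ \ge\frac1{1-be^{-b/\alpha}}.$$
For $\alpha\le D/2$, the second bound is $e/(e-\alpha)$. For $D=1$ and $\alpha=(\sqrt5-1)/2$, the two bounds exceed $0.205$ and $1.259$.

Next consider a deterministic skier, with $\alpha\le D/2$. If $x\ge D$, taking $T=D$ gives ratio at least $1-\alpha+D\ge1+\alpha$. If $x<D$, letting $T\downarrow x$ gives ratio at least
$$\frac{1+x}{1-\alpha+x\wedge\alpha}\ge1+\alpha.$$

For $D/2<\alpha<1$, the adversary first ends the season at a small time $\delta$, with the probability that lowers the prediction to $(D-\delta)/2$. It then uses the previous construction with threshold $D-\delta$. The season survives with probability at least $1-\alpha$. The first step adds at most $\delta$ to the informed cost, so as $\delta\to0$ the lower bound tends to $1+D/2$.

**Theorem 4.** *On reduced environments with first prediction $\alpha<1$, the optimal deterministic ratio is exactly $1+\min\{\alpha,D/2\}$. If $\alpha\le D/2$, the optimal randomized ratio is exactly $e/(e-\alpha)$. For $D=1$ and unrestricted $\alpha$, every strategy has ratio above $1.259$ and regret above $0.205$.*

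**A prediction that falls in stages.** Matching $\kappa$ takes a stronger adversary. Let $D<1$. We build a random prediction path $a_t$ alongside the state $z$ of Section 2.1, starting from $z=z_0$ and $a_0=D/(1+z_0)$.

Take a Poisson process on $[z_0,2]$ with intensity $1+1/z$ below $1$ and intensity $1$ above $1$. When the state passes one of its points, lower $a$ to
$$a'=\frac{s}{1+z}\ \text{ if } z<1,\qquad a'=0\ \text{ if } z\ge1.$$
In both ranges the intensity equals $\mu/(a-a')$. So drops occur at rate $1/(a-a')$ per unit of time, and there are almost surely finitely many. Stop at the first time $T$ at which $a=0$ or $a=s$. Then hold $a$ fixed until time $D$, and set $a_D=0$.

Between drops $dJ=w\,dt$, and a drop lowers $J$ by $w\,(a-a')$. So $J$ is a bounded martingale up to $T$, and $\mathbb EJ_T=J_0=\kappa D$. If $a_T=0$, then $J_T=0$. Otherwise we apply (9) to the last stage of constant prediction, which began at $\mu=0$. It shows that $J_T$ equals the time from the start of that stage to $T$.

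Each path is the prediction path of the reduced environment with
$$\Pr(y>t)=S_t=\frac{1-a_0}{1-a_t}\qquad(t\le D).$$
In that environment, buying at $x$ costs $c(x)=\int_0^xS_t\,dt+S_x$. Between drops, $c$ grows at rate $S$. A drop lowers it by $S(a-a')/(1-a')\ge S(a-a')$. So $c(t\wedge T)$ is a bounded supermartingale.

Moreover, $c(t)\ge c(T)$ for $t\ge T$. This is clear if $a_T=0$. If $a_T=D-T$, then $c$ increases except for one drop at $D$, which returns it to $c(T)$.

Once the skier's coins are fixed, the planned purchase time $x$ is a stopping time of the path. Hence $\mathbb Ec(x)\ge\mathbb Ec(x\wedge T)\ge\mathbb Ec(T)$.

The informed skier knows the path. This skier can buy at $T$ if $a_T=0$, and at the start of the last stage otherwise, paying $c(T)-S_TJ_T$. Since $S_T\ge1-a_0\ge1-D$, the average regret is at least $(1-D)\,\mathbb EJ_T$.

**Theorem 5.** *For $D<1$, every strategy has regret at least $(1-D)\kappa D$. Hence $\kappa$ is the smallest constant for which regret $\kappa D$ is attainable at every threshold $D$.*

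### 2.3 Sensitivity of the Clock Strategy to Prediction Errors

Suppose that the predictor reports $\hat\alpha_t\in[0,1]$, with $|\hat\alpha_t-\alpha_t|\le\epsilon$. The reports are adapted and change only at update times, but they need not form a martingale. If the season outlasts $D$, the skier replaces the report by $0$. The skier runs the clock strategy on the reports, without knowing $\epsilon$.

Let $\delta_\eta=\hat\alpha_{x_\eta}-\alpha_{x_\eta}$. Identity (3) gains the term $\int_0^\xi\mathbb E[\delta_\eta\mathbf 1\{x_\eta<\nu\}]\,d\eta$. Put $\rho=e/(e-\hat\alpha_0)$, so that $1-F(\eta)=\rho(1-e^{\eta-1})$. Carrying the new term through (4) and (5) gives, for every $\sigma$,
$$\frac{\mathrm{ALG}}\rho-\mathbb E\,C(\sigma,y)\le\frac{\alpha-\hat\alpha_0}{e}+\mathbb E\int_0^1\delta_\eta\mathbf 1\{x_\eta<y\}\big(1-e^{\eta-1}-\mathbf 1\{x_\eta<\sigma\}\big)\,d\eta.$$
With $\theta=\Theta(\sigma)$, the integral is at most
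$$\epsilon\Big(\int_0^\theta e^{\eta-1}d\eta+\int_\theta^1(1-e^{\eta-1})\,d\eta\Big).$$
This expression is convex in $\theta$, with values $\epsilon/e$ and $\epsilon(1-1/e)$ at the endpoints. Since $(\alpha-\hat\alpha_0)/e\le\epsilon/e$, the total error is at most $\epsilon$.

**Theorem 6.** *In the environments of Theorem 1, errors of size at most $\epsilon$ give*
$$\mathrm{ALG}\le\frac{e}{e-\hat\alpha_0}\,(V+\epsilon),$$
*however many updates there are.*

### 2.4 Arbitrary Seasons

We now take $D=1$ and drop the assumption of Section 1.4. A long season may end at any time, and the informed skier may rent for as long as is useful. One refresh, at time $1/2$, is still enough to beat $e/(e-1)$.

Let $m=\sqrt e/3$ and $\beta=1-\alpha_{1/2}$. Choose
$$(p,q)=\Big(m,\frac{3m}2\Big)\ \text{ if }\beta\le\tfrac12,\qquad p=q=\min\Big\{1,\frac{2m}{2-\beta}\Big\}\ \text{ if }\beta>\tfrac12.$$
Then $m\le p\le q\le1$ and $q\ge4m/3>e^{-1/2}$. We claim that
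$$(1-\beta)p+\beta\Big(q-\frac p2\Big)\le m,\qquad(1-\beta)\frac p2+\beta\Big(q-\frac p2+\ln\frac1q\Big)\le m.\tag{11}$$

The first inequality follows by substitution. For $\beta\le1/2$, the second follows from $\ln(1/q)=\ln2-\frac12<m/2$.

For $\beta>1/2$, the second inequality reads $q/2+\beta\ln(1/q)\le m$, which holds if $q=1$. If $q<1$, then $\beta=2(1-m/q)$. Using $\ln(1/q)\le(1/q-q)/2$, we get
$$\frac q2+\beta\ln\frac1q-m\le\frac{q-q^3/2-m}{q^2}<0,$$
because $q-q^3/2\le\sqrt{8/27}<m$. This proves (11).

Let the probability of having bought by time $t$ be
$$G(t)=\begin{cases}e^t/3,&0\le t<1/2,\\ p,&1/2\le t<1,\\ \min\{1,qe^{t-1}\},&t\ge1.\end{cases}$$
The cost on a season of length $y$ is $K=\int_0^y(1-G)+G(y-)$, that is,
$$K=\frac13+\begin{cases}y,&y\le1/2,\\ y+p(3/2-y)-m,&1/2<y\le1,\\ \min\{y,\,1+\ln(1/q)\}+q-p/2-m,&y>1.\end{cases}$$
The middle expression is at most $y+p-m$, and also at most $1+p/2-m$. Since $\ln(1/q)\le1/2$, the two inequalities in (11) give
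$$\mathbb E\big[K-y\wedge\tfrac32\mid\mathcal F_{1/2}\big]\le\tfrac13,\qquad\mathbb E\big[K-1\mid\mathcal F_{1/2}\big]\le\tfrac13.$$

The event $\{\sigma<y\wedge\frac12\}$ belongs to $\mathcal F_{1/2}$. The informed skier pays at least $1$ on this event, and at least $y\wedge\frac32$ off it. Hence $\mathbb EK\le V+\frac13$.

Finally, $G$ buys at time $0$ with probability $1/3$, at cost exactly $1$. Removing this atom and renormalizing gives a strategy of cost $\frac32(\mathbb EK-\frac13)\le\frac32V$.

**Theorem 7.** *For $D=1$, a randomized strategy that reads only $\alpha_{1/2}$ has ratio at most $3/2$ over all environments.*

## 3 An Example

We illustrate the strategies with a direct calculation for $B=D=10$. The season lasts one day with probability $1/3$, ten days with probability $1/6$, and forever with probability $1/2$. The first prediction is $1/2$, and it falls to $1/4$ if the season survives the first day. The clock then doubles its speed, and it reaches $1$ on day three.

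| Strategy | Expected cost | Ratio to $V$ |
|---|---|---|
| Informed skier (buy after day 1) | $7.67$ | $1$ |
| Randomized clock | $8.99$ | $1.17$ |
| Deterministic clock (buy after day 3) | $9.00$ | $1.17$ |
| Classical randomized strategy | $11.07$ | $1.44$ |
| Break-even strategy | $12.00$ | $1.57$ |

Theorems 1 and 2 guarantee ratios of at most $1.23$ and $1.5$ for the two clock strategies.

## 4 Conclusions

Against a fully informed skier, a soft prediction read only on day zero does not improve the classical worst-case ratios. Refreshing the same prediction removes more than half of the randomized excess on the seasons of [1], and lets a deterministic skier beat $e/(e-1)$. The reason is that the prediction acts as a martingale price for the skis, to which the skier can respond without knowing its law.

Two constants remain open at the threshold $D=B$. The best randomized ratio lies between $1.259$ and $1.273$ for reduced environments, and between $1.259$ and $3/2$ for arbitrary ones.
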